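\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\hg}{\widehat{\gamma}}
\begin{document}

\begin{center}
{\Large A Short Proof of the Asymptotic Normality of the Weighted Minimum
Density Power Divergence Tail Index Estimator}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Mancer, Necir and Meraghni introduced a robust estimator of the tail
index, based on a weighted density power divergence, and showed that it is
consistent and asymptotically normal. We derive both results from one identity
for the estimating function, the central limit theorem for bounded iid
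variables and Kolmogorov's bound for the empirical distribution function. The
estimating equation is never differentiated, and no Gaussian approximation of
a tail process is used. The proof needs less smoothness of the weight function
and corrects the normalizing constant of the original statement.\medskip

\noindent\textbf{Keywords:} Asymptotic normality; Bounded variation; Density
power divergence; Tail index.\medskip

\noindent\textbf{AMS 2020 Subject Classification:} 62G32; 62G20; 62G35.

\section{\textbf{Introduction}}\label{sec1}

\noindent Consider a sequence $X_1,X_2,\dots$ of independent and identically
distributed (iid) non-negative random variables (rv's) on a probability space
$(\Omega,\mathcal{A},\PP)$. Their cumulative distribution function (cdf) $F$
is of Pareto type: for some $\gamma_0>0$, called the tail index, the function
$\Fb:=1-F$ satisfies
\begin{equation}
r_u(x):=\frac{\Fb(ux)}{\Fb(u)}\rightarrow p(x):=x^{-1/\gamma_0},
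\quad\text{as }u\rightarrow\infty,\text{ for all }x>0. \label{RV}
\end{equation}
Write $X_{1:n}\le\dots\le X_{n:n}$ for the first $n$ observations in
increasing order. Throughout, $k=k_n$ are integers with $k\rightarrow\infty$
and $k/n\rightarrow0$, and
\[
Y_i:=X_{n-i+1:n}/X_{n-k:n},\quad i=1,\dots,k,
\]
are the relative excesses. We disregard the event $\{X_{n-k:n}=0\}$, whose
probability tends to zero. \cite{Hill75} estimated $\gamma_0$ by the mean of
the $\log Y_i$. Weighted versions, which depend more smoothly on $k$, were
studied by \cite{CDM85} and \cite{HLM2006}. To limit the effect of outliers,
\cite{Kim2008} and \cite{DGG13} turned to the minimum density power divergence
(MDPD) method of \cite{Basu98}.\medskip

\noindent Recently, \cite{MNM25} (MNM) combined the two approaches in a
weighted MDPD estimator. Their main theorem gives its Gaussian approximation
and asymptotic normality. Their proof, the only one we know of, expands the
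divergence to third order and bounds derivatives in the parameter up to order
four. It then applies the weighted approximation of the tail empirical process
of \cite{EHL2006}, and treats the fluctuations of the threshold $X_{n-k:n}$
separately. This takes three lemmas and five propositions.\medskip

\noindent Two observations make these steps unnecessary. First, the score has
finite total variation and depends continuously on the parameter in the
variation norm. A difference quotient can therefore replace the Taylor
expansion, and unweighted bounds suffice. Second, the excesses are
conditionally an ordered iid sample, so the threshold contributes only to the
bias.\medskip

\noindent The devices we use are known. The difference quotient and the
variation norm come from the treatment of $M$-estimators by \cite{BS80}.
Handling rank weights through the primitive of the weight function is standard
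for $L$-statistics \citep{Boos79}, and MNM do so too. The conditioning
argument is classical for Hill's estimator \citep[Section 3.2]{deHF06}, and
\cite{BDV19} developed it into an alternative to tail processes for Lipschitz
functionals. The present score need not be Lipschitz. Our contribution is to
check that these devices fit together here and give the whole
theorem.\medskip

\noindent We recall the estimator in Section \ref{sec2} and state the theorems
in Section \ref{sec3}. They are proved in Section \ref{sec4}, with the help of
three short lemmas established in Section \ref{sec5}. No result of MNM is
used.

\section{\textbf{Weighted MDPD estimation of the tail index}}\label{sec2}

\noindent Fix $\alpha>0$ and a probability density $J$ on $(0,1)$, the weight
function, and put $\varphi(s):=\int_0^sJ(t)\,dt$. For $\gamma>0$, the weighted
Pareto density
\[
\ell_{\gamma,J}(x):=J(x^{-1/\gamma})\,\gamma^{-1}x^{-1-1/\gamma},\quad x>1,
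\]
has survival function $\varphi(x^{-1/\gamma})$. The score is
\[
\Psi_\gamma(x):=\partial_\gamma\,\ell_{\gamma,J}^{\alpha}(x),
\]
which MNM denote by $\Psi^{(1)}_{\gamma,\alpha}(x)$. Their estimator
$\hg_{k,\alpha,J}$ is a solution in $\gamma$ of
\begin{equation}
\frac1k\sum_{i=1}^kJ\Big(\frac{i}{k+1}\Big)\Psi_\gamma(Y_i)
=\frac{\alpha}{1+\alpha}\int_1^\infty
\partial_\gamma\,\ell_{\gamma,J}^{1+\alpha}(x)\,dx. \label{L}
\end{equation}
By the chain rule, the right-hand side equals
$\int_1^\infty\Psi_\gamma\,\ell_{\gamma,J}\,dx$.

\section{\textbf{Main results}}\label{sec3}

\noindent MNM impose three conditions on the weight function:
\begin{itemize}
\item $[A1]$ $J$ is a continuous nonincreasing probability density on $(0,1)$.
\item $[A2]$ $J$, $J'$, $J''$ and $J'''$ are bounded on $(0,1)$.
\item $[A3]$ $\mathcal{L}(s):=(J'(s)/J(s))\log s$ and its first three
derivatives are bounded on $(0,1)$.
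\end{itemize}
We keep $[A1]$ and replace the other two by a weaker one:
\begin{itemize}
\item $[B]$ $J$ is bounded, positive and continuously differentiable on
$(0,1)$, and $M(s):=s\mathcal{L}(s)$ extends to an absolutely continuous
function on $[0,1]$.
\end{itemize}
Conditions $[A1]$--$[A3]$ imply $[B]$, because $[A3]$ presupposes $J>0$ and
makes $M$ Lipschitz. The difference matters for the usual weights
$J(s)\propto(1-s^2)^m$, $m\ge1$. For these, $M(s)=2ms^2\log s/(s^2-1)$ is
Lipschitz, so $[B]$ holds, whereas $\mathcal{L}'$ is unbounded near $0$.

We extend $J$ to $[0,1]$ and $\Psi_\gamma$ to $[1,\infty)$ by continuity. The
value $\Psi_\gamma(1)$ enters (\ref{L}) only in case of ties, which we allow:
$F$ need not be continuous.

\begin{theorem}\label{Theorem1}(existence and consistency)
Suppose that (\ref{RV}), $[A1]$ and $[B]$ hold. Then there are estimators
$\hg_{k,\alpha,J}$ that solve (\ref{L}) with probability tending to $1$ and
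converge to $\gamma_0$ in probability.
\end{theorem}

\noindent For the limit law we need the second-order condition: for all $x>0$,
\begin{equation}
\frac{r_u(x)-p(x)}{A(u)}\rightarrow
b(x):=x^{-1/\gamma_0}\,\frac{x^{\tau/\gamma_0}-1}{\tau\gamma_0},
\quad\text{as }u\rightarrow\infty. \label{SO}
\end{equation}
Here $\tau<0$, the function $A$ has eventually constant sign, and $|A|$ is
regularly varying with index $\tau/\gamma_0$. With $F^{\leftarrow}$ the
quantile function of $F$, let
\[
U(t):=F^{\leftarrow}(1-1/t),\qquad a(t):=A(U(t)),\qquad
\lambda_n:=\sqrt{k}\,a(n/k).
\]
The constants in the limit are
\begin{align*}
\eta&:=(1+\alpha)\int_1^\infty
\big(\partial_\gamma\ell_{\gamma,J}(x)|_{\gamma=\gamma_0}\big)^2\,
\ell_{\gamma_0,J}^{\alpha-1}(x)\,dx,\\
\mathcal{B}&:=\int_1^\infty b(x)\,J(x^{-1/\gamma_0})\,d\Psi_{\gamma_0}(x),\\
\sigma^2&:=\int_0^1\!\!\int_0^1(\min(s,t)-st)\,J(s)J(t)\,
d\Psi_{\gamma_0}(s^{-\gamma_0})\,d\Psi_{\gamma_0}(t^{-\gamma_0}).
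\end{align*}

\begin{theorem}\label{Theorem2}(asymptotic normality)
Suppose that (\ref{SO}), $[A1]$ and $[B]$ hold and that $\lambda_n$ is
bounded. Let $\hg_{k,\alpha,J}$ be any consistent estimator that solves
(\ref{L}) with probability tending to $1$. Then $\eta$ and $\sigma^2$ are
finite and positive, and there are standard Wiener processes $W_n$ on
$(\Omega,\mathcal{A},\PP)$ such that
\begin{align*}
&\Big(1+\frac1\alpha\Big)^{-1}\eta\,\sqrt{k}\,(\hg_{k,\alpha,J}-\gamma_0)\\
&\quad=\int_1^\infty\big(W_n(x^{-1/\gamma_0})-x^{-1/\gamma_0}W_n(1)\big)
J(x^{-1/\gamma_0})\,d\Psi_{\gamma_0}(x)+\lambda_n\mathcal{B}+o_{\PP}(1).
\end{align*}
If moreover $\lambda_n\rightarrow\lambda\in\mathbb{R}$, then
\[
\Big(1+\frac1\alpha\Big)^{-1}\eta\,\sqrt{k}\,(\hg_{k,\alpha,J}-\gamma_0)
\overset{\mathcal{D}}{\rightarrow}\mathcal{N}(\lambda\mathcal{B},\sigma^2).
\]
\end{theorem}

\begin{remark}
These are Theorems 4.1 and 4.2 of MNM, under weaker hypotheses and with three
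necessary corrections to the printed form of the latter.

(i) MNM print the factor $1+1/\alpha$ in place of its inverse. Since
$\sigma^2>0$, only one version can hold. The inverse appears in their own
Lemma 8.3, and in the analogue for censored data of \cite{GNM25}. As a check,
take $J\equiv1$ and $\alpha=\gamma_0=1$, so that $\eta=10/27$ and
$\sigma^2=17/125-4/81$. Theorem \ref{Theorem2} gives the estimator an
asymptotic variance of about $2.53$. The printed factor would give about
$0.16$, below the Cram\'{e}r--Rao bound $1$ of the Pareto model.

(ii) The integrator in $\mathcal{B}$ is $d\Psi_{\gamma_0}(x)$, as in their
proof. The printed argument $x^{-1/\gamma_0}$ lies outside the domain of
$\Psi_{\gamma_0}$.

(iii) The Wiener process must depend on $n$, which their notation does not
show. Otherwise the rv's $Z_n$ in (\ref{lin}) below would converge in
probability to a nondegenerate limit. As $Z_n$ is symmetric in
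$X_1,\dots,X_n$, this would contradict the Hewitt--Savage zero-one law.
\end{remark}

\section{\textbf{Proofs}}\label{sec4}

\noindent Integrals without limits and the supremum norm $\|\cdot\|$ are taken
over $[1,\infty)$. For a locally absolutely continuous function $h$, let
$\|h\|_v:=\|h\|+\int|h'|\,dx$. Put $I:=[\gamma_0/2,2\gamma_0]$ and
\begin{gather*}
H_n(x):=\frac1k\sum_{i=1}^k\mathbb{I}_{\{X_{n-i+1:n}>xX_{n-k:n}\}},\\
\Delta_n:=\|H_n-p\|,\qquad D_n:=\varphi(H_n)-\varphi(p).
\end{gather*}
Let $G_n(\gamma)$ be the left-hand side of (\ref{L}) minus its right-hand
side. Both theorems follow from the identity
\begin{equation}
G_n(\gamma)=\int D_n\,d\Psi_\gamma-(\gamma-\gamma_0)\,\kappa(\gamma)+O(1/k),
\label{key}
\end{equation}
in which the remainder is uniform in $\gamma\in I$ and in the sample, and
\[
\kappa(\gamma):=\int\Psi_\gamma\,
\frac{\ell_{\gamma,J}-\ell_{\gamma_0,J}}{\gamma-\gamma_0}\,dx .
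\]
At $\gamma=\gamma_0$ the quotient is read as a derivative.

To prove (\ref{key}), let $w_i:=\varphi(i/k)-\varphi((i-1)/k)$. The point
$i/(k+1)$ lies in $[(i-1)/k,\,i/k]$ and $J$ is nonincreasing, so
\[
\sum_{i=1}^k\Big|\frac1kJ\Big(\frac{i}{k+1}\Big)-w_i\Big|
\le\frac1k\sum_{i=1}^k\Big\{J\Big(\frac{i-1}{k}\Big)-J\Big(\frac ik\Big)\Big\}
\le\frac{J(0)}{k}.
\]
By Lemma \ref{lemma1}, $\sup_{\gamma\in I}\|\Psi_\gamma\|_v<\infty$. Hence
\[
G_n(\gamma)=\Big\{\sum_{i=1}^kw_i\Psi_\gamma(Y_i)
-\int\Psi_\gamma\,\ell_{\gamma_0,J}\,dx\Big\}
-(\gamma-\gamma_0)\,\kappa(\gamma)+O(1/k).
\]
The braces contain the difference of the means of $\Psi_\gamma$ under two
probability laws on $[1,\infty)$. Their survival functions are $\varphi(H_n)$,
because $Y_1\ge\dots\ge Y_k$, and $\varphi(p)$. By Fubini's theorem, the mean
of $\Psi_\gamma$ under a law with survival function $S$ is
$\Psi_\gamma(1)+\int S\,d\Psi_\gamma$. This gives (\ref{key}).

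Lemma \ref{lemma1} and dominated convergence show that $\kappa$ and $G_n$ are
finite and continuous on $I$. Since
$\Psi_\gamma=\alpha\,\ell_{\gamma,J}^{\alpha-1}\,\partial_\gamma\ell_{\gamma,J}$
does not vanish identically,
\begin{equation}
\kappa_0:=\kappa(\gamma_0)=(1+1/\alpha)^{-1}\eta\in(0,\infty). \label{kappa}
\end{equation}
Finally, if $\omega$ is the modulus of continuity of $J=\varphi'$ on $[0,1]$,
the mean value theorem gives
\begin{equation}
\|D_n\|\le J(0)\Delta_n\quad\text{and}\quad
\|D_n-J(p)(H_n-p)\|\le\omega(\Delta_n)\,\Delta_n. \label{D}
\end{equation}

\subsection{Proof of Theorem \ref{Theorem1}}

Choose $0<\delta\le\gamma_0/2$ such that $\kappa\ge\kappa_0/2$ on
$[\gamma_0-\delta,\gamma_0+\delta]$. By (\ref{key}), (\ref{D}) and Lemma
\ref{lemma2}(i),
\[
\varepsilon_n:=\sup_{\gamma\in I}|G_n(\gamma)+(\gamma-\gamma_0)\kappa(\gamma)|
=O(\Delta_n+1/k)=o_{\PP}(1).
\]
When $\varepsilon_n<\delta\kappa_0/2$ we have
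$G_n(\gamma_0-\delta)>0>G_n(\gamma_0+\delta)$, so $G_n$ has a zero between
these two points. Let $\hg_{k,\alpha,J}$ be the smallest such zero, or $1$ if
there is none. With probability tending to $1$, it solves (\ref{L}) and
satisfies $|\hg_{k,\alpha,J}-\gamma_0|\le2\varepsilon_n/\kappa_0$. \qed

\subsection{Proof of Theorem \ref{Theorem2}}

Write $\hg$ for $\hg_{k,\alpha,J}$. Define a finite signed measure $\nu$ and
rv's $Z_n$ by
\begin{equation}
d\nu:=J(p)\,d\Psi_{\gamma_0},\qquad
Z_n:=\int\big\{\sqrt{k}\,(H_n-p)-\lambda_nb\big\}\,d\nu. \label{Z}
\end{equation}
Lemma \ref{lemma2}(ii) states that $\Delta_n=O_{\PP}(k^{-1/2})$ and
$Z_n\overset{\mathcal{D}}{\rightarrow}\mathcal{N}(0,\sigma^2)$, with
$0<\sigma^2<\infty$. By (\ref{D}), Lemma \ref{lemma1} and the consistency of
$\hg$,
\begin{align*}
\Big|\int D_n\,d\Psi_{\hg}-\int(H_n-p)\,d\nu\Big|
&\le\Delta_n\big\{J(0)\|\Psi_{\hg}-\Psi_{\gamma_0}\|_v
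+\omega(\Delta_n)\|\Psi_{\gamma_0}\|_v\big\}\\
&=o_{\PP}(k^{-1/2}).
\end{align*}
With probability tending to $1$ we have $\hg\in I$ and $G_n(\hg)=0$. Since
$\int b\,d\nu=\mathcal{B}$, identity (\ref{key}) becomes
\begin{equation}
\kappa(\hg)\,\sqrt{k}\,(\hg-\gamma_0)=Z_n+\lambda_n\mathcal{B}+o_{\PP}(1).
\label{lin}
\end{equation}
The right-hand side is $O_{\PP}(1)$ and
$\kappa(\hg)\overset{\PP}{\rightarrow}\kappa_0>0$, so we may replace
$\kappa(\hg)$ by $\kappa_0$. In view of (\ref{kappa}), this proves the normal
limit. Lemma \ref{lemma3} rewrites $Z_n$ in terms of a Wiener process and
gives the stated representation. \qed

\bigskip

\noindent\textbf{Conclusion.}\medskip

\noindent The asymptotic theory of the weighted MDPD estimator reduces to
identity (\ref{key}): a change of sign gives a consistent root, and solving
for $\gamma-\gamma_0$ gives its limit law. The particular form of the score
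matters only through its continuity in the variation norm and the positivity
of $\kappa_0$ and $\sigma^2$.

\section{\textbf{Appendix A}}\label{sec5}

\begin{lemma}\label{lemma1}
Under $[A1]$ and $[B]$, each $\Psi_\gamma$ is a nonconstant, locally
absolutely continuous function on $[1,\infty)$ with
$\|\Psi_\gamma\|_v<\infty$, and $\gamma\mapsto\Psi_\gamma$ is continuous for
$\|\cdot\|_v$. Moreover
$\int\sup_{\gamma\in I}|\partial_\gamma\ell_{\gamma,J}|\,dx<\infty$.
\end{lemma}

\begin{proof}
With $t=\gamma^{-1}\log x$, logarithmic differentiation gives
\[
\partial_\gamma\ell_{\gamma,J}(x)
=\gamma^{-1}\{t-1-M(e^{-t})\}\,\ell_{\gamma,J}(x).
\]
For $\gamma\in I$, its absolute value is at most a constant times
$(1+\log x)\,x^{-1-1/(2\gamma_0)}$, which proves the last assertion. It also
follows that
\[
\Psi_\gamma(e^y)=\alpha\gamma^{-1-\alpha}e^{-\alpha y}g(y/\gamma),\qquad
g(t):=J^\alpha(e^{-t})\,e^{-\alpha t}\{t-1-M(e^{-t})\}.
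\]
Thus $\Psi_\gamma(x)$ is positive for large $x$ and tends to $0$, so it is not
constant.

The norm $\|\cdot\|_v$ is submultiplicative and is unchanged by the
substitution $x=e^y$, so we work on $[0,\infty)$. The function
$J^\alpha(e^{-t})$ is bounded, monotone and continuous, and it is continuously
differentiable for $t>0$. It is therefore absolutely continuous with finite
norm. The same holds for $M(e^{-t})$, by $[B]$, and for $e^{-\alpha t}$ and
$te^{-\alpha t}$. Hence $g$ and $\Psi_\gamma$ have finite norm. Lastly,
$g(\cdot/\gamma)$ and $g(\cdot/\gamma_1)$ agree at $0$, so
\[
\|g(\cdot/\gamma)-g(\cdot/\gamma_1)\|_v\le2\int_0^\infty
\big|\gamma^{-1}g'(y/\gamma)-\gamma_1^{-1}g'(y/\gamma_1)\big|\,dy.
\]
This tends to $0$ as $\gamma\rightarrow\gamma_1>0$, because dilations act
continuously on $L^1(0,\infty)$.
\end{proof}

\noindent The next lemma uses three textbook facts.
\begin{itemize}
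\item $[F1]$ Let $S_1,\dots,S_k$ be iid uniform on $(0,1)$ and
$e_k(s):=k^{-1/2}\sum_{i=1}^k(\mathbb{I}_{\{S_i<s\}}-s)$. Then
$\sup_{0\le s\le1}|e_k(s)|=O_{\PP}(1)$ \citep{K33}.
\item $[F2]$ Let $V_{1:n}\le\dots\le V_{n:n}$ be uniform order statistics. The
vector $(V_{i:n}/V_{k+1:n})_{i\le k}$ is independent of $V_{k+1:n}$ and is
distributed as the order statistics of $S_1,\dots,S_k$
\citep[Chapter 1]{Reiss89}. Also $nV_{k+1:n}/k\overset{\PP}{\rightarrow}1$, by
Chebyshev's inequality for the beta law.
\item $[F3]$ Each of the limits (\ref{RV}) and (\ref{SO}), when it holds, is
uniform in $x\ge1/2$. Under (\ref{RV}), $U$ is regularly varying with index
$\gamma_0$ \citep[Proposition B.1.10, Theorem 2.3.9 and
Corollary 1.2.10]{deHF06}.
\end{itemize}

\begin{lemma}\label{lemma2}
(i) Under (\ref{RV}), $\Delta_n=o_{\PP}(1)$.

(ii) Under (\ref{SO}), $[A1]$ and $[B]$, with $\lambda_n$ bounded,
$\Delta_n=O_{\PP}(k^{-1/2})$ and the rv's in (\ref{Z}) satisfy
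$Z_n\overset{\mathcal{D}}{\rightarrow}\mathcal{N}(0,\sigma^2)$, where
$0<\sigma^2<\infty$.
\end{lemma}

\begin{proof}
The assertions concern only the law of $H_n$. We may therefore take
$X_{n-i+1:n}=U(1/V_{i:n})$ and, by $[F2]$, regard the $V_{i:n}/V_{k+1:n}$,
$i\le k$, as the ordered values of a uniform sample $S_1,\dots,S_k$
independent of $T:=1/V_{k+1:n}$. For $x\ge1$, put
$p_t(x):=t\Fb(xU(t))\in[0,1]$. Since $U(1/v)>z$ if and only if $v<\Fb(z)$, we
have $kH_n(x)=\sum_{i\le k}\mathbb{I}_{\{S_i<p_T(x)\}}$, that is,
\begin{equation}
\sqrt{k}\,(H_n-p)=e_k(p_T)+\sqrt{k}\,(p_T-p). \label{split}
\end{equation}

Let $u=U(t)$. Then $p_t=t\Fb(u)\,r_u$ and $\Fb(u)\le1/t\le\Fb(u-)$, so
\[
\|p_t-r_u\|\le1-t\Fb(u)\le r_u(1-)-1.
\]
Letting $x\uparrow1$ in $[F3]$ shows that this bound is $o(1)$ under
(\ref{RV}), and $o(|A(u)|)$ under (\ref{SO}) because $b(1)=0$. By $[F3]$
again, we obtain respectively, as $t\rightarrow\infty$,
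\begin{equation}
\|p_t-p\|\rightarrow0\qquad\text{and}\qquad
\|p_t-p-a(t)b\|=o(|a(t)|). \label{pt}
\end{equation}
As $T\overset{\PP}{\rightarrow}\infty$, assertion (i) follows from
(\ref{split}), (\ref{pt}) and $[F1]$.

For (ii), note that $|a|$ is regularly varying and
$kT/n\overset{\PP}{\rightarrow}1$, so that
$a(T)/a(n/k)\overset{\PP}{\rightarrow}1$. Since $b$ and $\lambda_n$ are
bounded, (\ref{split}) and (\ref{pt}) give
\[
\big\|\sqrt{k}\,(H_n-p)-\lambda_nb-e_k(p_T)\big\|=o_{\PP}(1).
\]
Hence $\Delta_n=O_{\PP}(k^{-1/2})$, by $[F1]$, and
$Z_n=\int e_k(p_T)\,d\nu+o_{\PP}(1)$. The binomial variance formula gives
$\EE\{e_k(s)-e_k(s')\}^2\le|s-s'|$. Conditioning on $T$, we get
\[
\EE\Big|\int\{e_k(p_T)-e_k(p)\}\,d\nu\Big|
\le\big(\EE\|p_T-p\|\big)^{1/2}\int d|\nu|\rightarrow0,
\]
by bounded convergence. Therefore
\[
Z_n=\frac{1}{\sqrt{k}}\sum_{i=1}^k\{h(S_i)-\EE h(S_i)\}+o_{\PP}(1),\qquad
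h(s):=\int\mathbb{I}_{\{s<p(x)\}}\,d\nu(x).
\]
The function $h$ is bounded, so the central limit theorem applies. By Fubini's
theorem and the substitution $s=p(x)$, $t=p(y)$,
\[
\operatorname{Var}h(S_1)
=\iint\{\min(p(x),p(y))-p(x)p(y)\}\,d\nu(x)\,d\nu(y)=\sigma^2.
\]
If $\sigma^2$ were zero, the continuous function
$h(s)=\int_1^{s^{-\gamma_0}}J(p)\,\Psi_{\gamma_0}'\,dx$ would be constant. As
$J>0$ on $(0,1)$, $\Psi_{\gamma_0}$ would then be constant, contrary to Lemma
\ref{lemma1}.
\end{proof}

\begin{lemma}\label{lemma3}
For continuous $w$, let $\Lambda(w):=\int\{w(p)-p\,w(1)\}\,d\nu$. Under the
assumptions of Lemma \ref{lemma2}(ii), there are standard Wiener processes
$W_n$ on $(\Omega,\mathcal{A},\PP)$ such that $Z_n=\Lambda(W_n)+o_{\PP}(1)$.
\end{lemma}

\begin{proof}
We use the usual quantile coupling. The sequence $(X_{n+1},X_{n+2},\dots)$ has
an atomless law. We can thus define, as functions of it, a uniform rv $\xi$
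and a standard Wiener process $W$ such that $\xi$, $W$ and $Z_n$ are
independent. Let $K_n$ be the cdf of $Z_n$ and $\Phi$ the standard normal cdf.
The rv
\[
\zeta_n:=(1-\xi)K_n(Z_n-)+\xi K_n(Z_n)
\]
is uniform on $(0,1)$, and $Z_n=K_n^{\leftarrow}(\zeta_n)$ almost surely
\citep[Proposition 2.1]{R09}. By Lemma \ref{lemma2}(ii),
$K_n^{\leftarrow}\rightarrow\sigma\Phi^{-1}$ pointwise on $(0,1)$. Hence
$N_n:=\sigma\Phi^{-1}(\zeta_n)$ satisfies $Z_n-N_n=o_{\PP}(1)$.

Both $N_n$ and $\Lambda(W)$ have the law $\mathcal{N}(0,\sigma^2)$. The
continuous function $c(s):=\sigma^{-2}\EE[W(s)\Lambda(W)]$ satisfies
$\Lambda(c)=1$. The process $W-\Lambda(W)c$ is independent of $\Lambda(W)$,
the two being jointly Gaussian and uncorrelated. It is also independent of
$N_n$. Consequently $W_n:=W-\Lambda(W)c+N_nc$ has the same law as $W$, and
$\Lambda(W_n)=N_n$.
\end{proof}

\end{document}
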